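# On the Sufficiency of the Principle of Fermat-Lagrange for Families of Extremals with Continuous Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an optimal control problem for an ordinary differential equation. Choose a normal Pontryagin extremal from each point of an open set, so that the cost is continuous and agrees with the terminal cost at the target. We prove that these extremals are optimal if they satisfy a covering condition, which requires no differentiable dependence on the initial point. For problems with fixed horizon, free end, compact control set and linear growth, the conditions are also necessary. The covering condition is automatic in three cases: for memoryless families in the plane, if the running cost is positive and the target is a point; for $C^\infty$ data, if each extremal has finitely many arcs, taken from a countable list of smooth feedback laws; and for $C^{1,1}$ data, if the dependence on the initial point is Hölder with exponent above $1/2$. The exponent $1/2$ is sharp. Without the covering condition the conclusion fails, even for polynomial data.

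**Key Words.** Principle of Lagrange, Pontryagin's maximum principle, sufficient conditions, Bellman function, regular synthesis, field of extremals, Sard's theorem.

## 1 Introduction

The principle of Fermat-Lagrange of Brinkhuis [Bri] unifies the necessary conditions for smooth-convex problems, among them Pontryagin's maximum principle. The first open problem in [Bri] is to unite this theory with the sufficient conditions of Hamilton, Jacobi and Bellman. We take up this problem for the control of ordinary differential equations.

The traditional link goes back to Weierstrass. One computes extremals, selects one from every initial point, and cuts off competing branches where their costs become equal. This gives a family of extremals with continuous cost. *Is that cost the Bellman function?*

Boltyanskii [Bo] proved that it is, provided the family is a regular synthesis. The state space must then be divided into cells carrying smooth feedback laws, and each trajectory must cross finitely many cells in a controlled way. Related theories are due to Young [Y] and Brunovský [Bru]. The closest earlier result is that of Piccoli and Sussmann [P-S]. They replace the cells by weak differentiability of the family with respect to the initial point, outside a thin set. This covers Fuller's problem. They also admit certain discontinuous costs, which we do not. Recent Hamiltonian treatments [A-B], [A-M] use piecewise smooth or Lipschitz manifolds of extremals. For smooth Hamiltonians there is a parallel theory of graph selectors [P-P-S].

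These arguments differentiate the family in order to identify the multiplier with the gradient of the cost. We replace differentiation by a covering argument, with the following consequences.

- In the plane, with $C^1$ data, positive running cost and a point target, every memoryless family of normal extremals with continuous cost is optimal. No regularity of the feedback is assumed.
- In every dimension, for $C^\infty$ data, the same holds for every family of normal bang-bang extremals with finitely many switchings each. No cells, transversality or bound on the number of switchings are needed, and the family need not be memoryless.
- For $C^{1,1}$ data in $\mathbb R^N$ it is enough that the family is Hölder with exponent above $1/2$, or has Hausdorff dimension below $N+1$. Both thresholds are exact.

Here continuity of the cost includes the boundary condition at the target. For problems with fixed horizon and free end, under the usual compactness and growth assumptions, we obtain a necessary and sufficient condition for global optimality. We also show that the unrestricted answer to the question is negative, even for polynomial data.

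The covering argument is in the tradition of Morse [M], Sard [Sa] and Norton [N]. The example at the threshold adapts Whitney's function [W2]. The planar proof uses a familiar argument on singularities of concave functions, compare [A-A-C]. The other two examples rest on foliations with expanding holonomy; such foliations appear in [B-P-R] as an obstacle to arguments of Sard type.

## 2 Statement of the results

**Assumptions 2.1.**

i. $U\subset\mathbb R^m$ is closed. The maps $f:\mathbb R^N\times U\to\mathbb R^N$ and $\ell:\mathbb R^N\times U\to\mathbb R$ are continuous, and so are their derivatives with respect to $x$.

ii. $\Omega\subset\mathbb R^N$ is open. The target $M$ is an embedded $C^1$ submanifold of $\mathbb R^N$, possibly a point, and $g:M\to\mathbb R$ is $C^1$.

These assumptions hold throughout. The data are called $C^{1,1}$ if $M$ and $g$ are locally $C^{1,1}$ and $f_x,\ell_x$ are Lipschitz in $x$ on bounded subsets of $\mathbb R^N\times U$.

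A *process* $\gamma$ consists of a number $T\ge0$, a bounded measurable $u:[-T,0]\to U$, and a solution of $\dot x=f(x,u)$ with $x(0)\in M$. It is *admissible* if $x(t)\in\Omega$ for $t<0$. Its initial point and cost are
$$\xi=x(-T),\qquad w=g(x(0))+\int_{-T}^0\ell(x,u)\,dt .$$
The problem is to minimize $w$ over the admissible processes with given $\xi\in\Omega$. It has *fixed horizon and free end* if $f_1\equiv1$, $M=\{x_1=0\}$ and $\Omega\subset\{x_1<0\}$, so that $x_1$ is the time.

Put $H(x,p,v)=\ell(x,v)+p\cdot f(x,v)$. A process is a (normal) *extremal* if there is a Lipschitz costate $p$ such that
$$\dot p=-H_x(x,p,u),\quad H(x,p,u)=0\quad\text{a.e.},$$
$$H(x(t),p(t),v)\ge0\quad\text{for all }t\text{ and all }v\in U,$$
and $p(0)$ agrees with $dg$ on the tangent space of $M$ at $x(0)$. For each extremal we fix one costate, in an arbitrary way, and write $P=p(-T)$. Bars denote the corresponding objects for a second process.

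A *family* assigns to each $\xi\in\Omega$ an admissible process $\gamma_\xi$ starting at $\xi$. We write $W(\xi)$ for its cost. The family is *optimal* if every $\gamma_\xi$ is optimal. It is a *synthesis* if it is memoryless: whenever $\gamma_\xi$ passes through a point $x(t)\in\Omega$, its restriction to $[t,0]$ is $\gamma_{x(t)}$.

A set is *thin* if it is a countable union of sets of finite $(N-1)$-dimensional Hausdorff measure. A family is a *candidate* if:

(C1) $\gamma_\xi$ is an extremal for all $\xi$ outside a thin set $S$;

(C2) $W$ is continuous on $\Omega$, and $\limsup_{\xi\to y}W(\xi)\le g(y)$ for all $y\in M\cap\overline\Omega$.

We then write $\mathcal E=\{\gamma_\xi\mid\xi\notin S\}$.

For a set $\mathcal G$ of extremals put
$$e(\mathcal G)=\sup\{\,w+P\cdot(\bar\xi-\xi)-\bar w\mid\gamma,\bar\gamma\in\mathcal G\,\}.$$
In the language of [Bri], the initial point is the perturbation parameter and $P$ is its shadow price. Thus $e$ measures how far the linearization at one extremal can exceed the cost of another.

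We call $\mathcal G$ *slim* if for each $\varepsilon>0$ there are countably many sets $\mathcal G_i$ covering $\mathcal G$ and numbers $r_i>0$ such that the initial points of $\mathcal G_i$ form a set of diameter at most $r_i$, and
$$\sum_i r_i^{N-1}\big(e(\mathcal G_i)+r_i^2\big)<\varepsilon .\tag{1}$$
Subsets and countable unions of slim sets are slim.

**Theorem 2.2.** *A candidate for which $\mathcal E$ is slim is optimal.*

The next results establish slimness without any regularity of the costates. Extend $x$ and $p$ as constants to $t<-T$. Let $A(t)=(f_x,\ell_x)(x(t),u(t))$ on $[-T,0]$, and $A(t)=0$ for $t<-T$. We measure processes by the pseudometric
$$d(\gamma,\bar\gamma)=\|\bar x-x\|_\infty+\|\bar A-A\|_{L^1}.$$
A set of processes is *bounded* if $T$, $x$ and $u$ are uniformly bounded and the end points lie in a compact subset of $M$. For sets of extremals we also require $p$ to be uniformly bounded.

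A *smooth sheet* is a map $z\mapsto\gamma_z$ from an open subset of some $\mathbb R^k$ to the processes, which is locally bounded and locally Lipschitz for $d$, and for which $\xi$ and $w$ are $C^\infty$ functions of $z$. The number $k$ is arbitrary, and the $\gamma_z$ need not be extremals.

**Theorem 2.3.** *A set $\mathcal G\subset\mathcal E$ is slim in each of the following cases.*

(a) *$\mathcal G$ is contained in the image of a smooth sheet.*

(b) *$\mathcal G$ has finite $N$-dimensional Hausdorff measure for $d$.*

(c) *The data are $C^{1,1}$, and $\mathcal G$ has zero $(N+1)$-dimensional Hausdorff measure for $d$.*

(d) *The data are $C^{1,1}$, and for each $\gamma\in\mathcal G$ one has $d(\gamma,\bar\gamma)=o(|\bar\xi-\xi|^{1/2})$ as $\bar\xi\to\xi$ with $\bar\gamma\in\mathcal G$.*

**Theorem 2.4.** *Let $N=2$. Suppose that $\ell>0$ and $M$ is a point, or that the problem has fixed horizon and free end. If a synthesis is a candidate, then $\mathcal E$ is slim, and so the synthesis is optimal.*

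**Corollary 2.5.** *Let $f,\ell,M,g$ be $C^\infty$. Let $v_j:O_j\to U$ be countably many $C^\infty$ feedback laws on open sets $O_j\subset\mathbb R^N$. Suppose that every extremal of a candidate consists of finitely many closed arcs, each lying in some $O_j$ and obeying $u=v_j(x)$. Then the candidate is optimal.*

Taking the vertices of a polytope as constant laws gives the bang-bang case.

**Theorem 2.6.** *Let the problem have fixed horizon and free end, with $\Omega=(-T_0,0)\times\mathbb R^{N-1}$. Let $U$ be compact and $|f(x,v)|\le C(1+|x|)$. Then a family is optimal if and only if it is a candidate with $\mathcal E$ slim.*

In this setting, therefore, a synthesis with one state variable besides time is optimal if and only if it satisfies (C1) and (C2). In any dimension the same equivalence holds for data and families of the kind described in Corollary 2.5.

**Theorem 2.7.** *For each of the following three descriptions there are a problem with $g=0$ and a synthesis consisting entirely of extremals, with $W\equiv0$, which is not optimal.*

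(a) *The data are $C^{1,1}$, the synthesis is locally Hölder with exponent $1/2$ for $d$, and it has $\sigma$-finite $(N+1)$-dimensional measure.*

(b) *The problem has fixed horizon and free end, $N=7$, $f=(1,u)$, $U$ is a ball, and $\ell$ is a polynomial. Every control of the synthesis is piecewise smooth on compact subintervals of $[-T,0)$.*

(c) *The problem has fixed horizon and free end, $N=8$, $f=(1,u)$ and $U=\mathbb R^7$. The function $\ell$ is $C^\infty$, with $\ell_{uu}$ positive definite over $\Omega$. The synthesis is given by one bounded $C^\infty$ feedback law on $\Omega$.*

In (b) and (c), $\Omega$ is a region that narrows to one point of the target.

## 3 Proof of the results

Every set of extremals is a countable union of bounded ones. In proving slimness we may therefore restrict attention to bounded sets. The letter $C$ denotes constants depending on the bounds.

**Lemma 3.1.** *Let $\gamma$ range over a bounded set of extremals and $\bar\gamma$ over a bounded set of processes. Put $\Delta=\bar x-x$. There is a modulus of continuity $\omega(r)\ge r$ such that*
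$$\bar w-w-P\cdot(\bar\xi-\xi)\ \ge\ -C\|\Delta\|_\infty\big(\omega(\|\Delta\|_\infty)+\|\bar A-A\|_{L^1}\big).\tag{2}$$
*For $C^{1,1}$ data one can take $\omega(r)=r$.*

*Proof.* Let $R$ bound the durations. Put $h_t(y)=H(y,p(t),u(t))$ for $t>-T$, and $h_t=0$ otherwise. Put $\bar h_t(y)=H(y,p(t),\bar u(t))$ for $t>-\bar T$, and $\bar h_t=0$ otherwise. Almost everywhere on $[-R,0]$ we have
$$\dot p=-\nabla h_t(x),\qquad h_t(x)=0\le\bar h_t(x).$$
Integrating $p\cdot\dot\Delta$ by parts gives
$$\begin{aligned}\bar w-w-P\cdot(\bar\xi-\xi)={}&g(\bar x(0))-g(x(0))-p(0)\cdot\Delta(0)\\&+\int_{-R}^0\big[\bar h_t(\bar x)-h_t(x)-\nabla h_t(x)\cdot\Delta\big]dt .\end{aligned}\tag{3}$$
By the condition on $p(0)$, the terminal term is at least $-C|\Delta(0)|\,\omega(|\Delta(0)|)$. Moreover
$$\bar h_t(\bar x)\ge\bar h_t(x)+\nabla\bar h_t(\bar x)\cdot\Delta-C|\Delta|\,\omega(|\Delta|),$$
and $|\nabla\bar h_t(\bar x)-\nabla h_t(x)|\le C|\bar A-A|$. This gives (2). □

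### Proof of Theorem 2.2

Fix $v\in U$. Let $c_y$ be the integral curve of $f(\cdot,v)$ with $c_y(0)=y$. As long as it stays in $\Omega$, put
$$\varphi_y(s)=W(c_y(s))+\int_0^s\ell(c_y,v)\,dt .$$

**Step 1.** *If $f(y_0,v)\ne0$, then $\varphi_{y_0}$ is nondecreasing.*

The statement is local. Choose a small ball $B$ about $y_0$ and a small $\sigma>0$. For $y\in B$ and $s,\bar s\in[0,\sigma]$, the curves then stay in a compact subset of $\Omega$, and
$$|\bar s-s|\le C|c_y(\bar s)-c_y(s)|.$$
By continuity it suffices to prove $\varphi_y(\sigma)\ge\varphi_y(0)$ for almost every $y\in B$.

The points $y$ whose curve meets a given set of diameter at most $r\le1$ lie within distance $Cr$ of one backward integral curve of bounded length. They therefore lie in an open set of measure at most $Cr^{N-1}$.

Apply this to finer and finer covers of a set of finite $(N-1)$-dimensional measure. By Fatou's lemma, almost every curve meets that set in finitely many points. Hence almost every curve meets $S$ in a countable set.

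Let $I_y$ be the interval of levels $\theta$ with $\varphi_y(\sigma)<\theta<\varphi_y(0)$. We must show that it is empty. For $\theta\in I_y$, let $s(\theta)$ be the first time at which $\varphi_y=\theta$, and attach to $\theta$ the process starting at $c_y(s(\theta))$. The function $s(\theta)$ is strictly decreasing. For almost every $y$, only countably many levels are attached to points of $S$.

Let $I_y^R$ be the set of levels whose process belongs to $\mathcal E$ and has $|P|\le R$. Cover this part of $\mathcal E$ as in (1), with $\varepsilon<1$. Suppose that two levels $\bar\theta<\theta$ in $I_y^R$ have their processes in the same $\mathcal G_i$. Their times satisfy $s<\bar s\le s+Cr_i$, and
$$\begin{aligned}\theta-\bar\theta&=w-\bar w-\int_s^{\bar s}\ell(c_y,v)\,dt\\&\le e(\mathcal G_i)-\int_s^{\bar s}H(c_y(t),P,v)\,dt\\&\le e(\mathcal G_i)+C_Rr_i^2 .\end{aligned}$$
The last inequality uses $H(\xi,P,v)\ge0$.

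Thus the outer measure of $I_y^R$ is at most the sum of $e(\mathcal G_i)+C_Rr_i^2$ over those $i$ for which $c_y$ meets the initial points of $\mathcal G_i$. As a function of $y$, this sum has a measurable majorant with integral at most $C_R\varepsilon$. Let $\varepsilon\to0$ and use Fatou's lemma again. For almost every $y$, all the sets $I_y^R$, $R\in\mathbb N$, are null. The open interval $I_y$ is then null, hence empty.

**Step 2.** *Every $\varphi_y$ is nondecreasing.*

If $f(y,v)=0$ and $y\notin S$, then $c_y$ is constant and $\ell(y,v)=H(y,P,v)\ge0$. Together with Step 1, this proves the assertion for all $y\notin S$. These points are dense, and the assertion passes to limits.

**Step 3.** *Conclusion.*

Let $(x,u)$ be an admissible process starting at $\xi$, and let $0<\delta<T$. On $[-T,-\delta]$, approximate $u$ in $L^1$ by uniformly bounded piecewise constant controls with values in $U$. The trajectories from $\xi$ converge uniformly, so they eventually lie in $\Omega$. Step 2 and the continuity of $W$ give
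$$W(\xi)\le W(x(-\delta))+\int_{-T}^{-\delta}\ell(x,u)\,dt .$$
Letting $\delta\to0$ and using (C2), we get $W(\xi)\le w$. For $T=0$ this follows directly from (C2). □

### Proof of Theorem 2.3

We may assume that $\mathcal G$ is bounded. By (2), a subset of $d$-diameter at most $r$ has $e\le Cr\omega(r)$, and its initial points have diameter at most $r$. For a cover by such subsets, the sum in (1) is at most $C\sum r_i^N\omega(r_i)$. This proves (b) and (c).

For (d), fix $\eta>0$. For each initial point $\xi$ choose $\rho_\xi<\eta$ such that $d(\gamma_\xi,\bar\gamma)\le\eta|\bar\xi-\xi|^{1/2}$ whenever $\bar\gamma\in\mathcal G$ and $|\bar\xi-\xi|\le5\rho_\xi$. Vitali's lemma gives disjoint balls among the $B(\xi,\rho_\xi)$ whose fivefold enlargements cover the initial points. Their radii satisfy $\sum\rho_i^N\le C$, and the corresponding subsets have $e\le C\eta^2\rho_i$. So the sum in (1) is at most $C(\eta^2+\eta)$.

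For (a), let $Z\subset\mathbb R^k$ be the domain of the sheet. Put $\Phi=(\xi,w):Z\to\mathbb R^{N+1}$ and $Z_0=\{z\mid\gamma_z\in\mathcal G\}$. For $z\in Z_0$, (2) gives
$$w(\bar z)-w(z)-P(z)\cdot(\xi(\bar z)-\xi(z))\ge-o(|\bar z-z|).$$
Since $Z$ is open, it follows that
$$dw=P(z)\cdot d\xi\quad\text{at every }z\in Z_0.\tag{4}$$
We show by induction on $k$ that (4), with $\Phi$ smooth and $P$ bounded, implies slimness. The case $k=0$ is trivial.

By (4), the rank of $d\Phi$ on $Z_0$ is at most $N$. After splitting $Z_0$, we may assume that this rank has a constant value $n$. Locally we can use coordinates $(a,\zeta)\in\mathbb R^n\times\mathbb R^{k-n}$, where $a$ consists of $n$ components of $\Phi$. Then $\partial_\zeta\Phi=0$ on $Z_0$.

Consider first a point of $Z_0$ at which some derivative of $\partial_\zeta\Phi$ is nonzero. Choose such a derivative of least order. The point then lies on a hypersurface $\{G=0,\ dG\ne0\}$, where $G$ is a component of $\partial_\zeta\Phi$ or one of its derivatives. There are countably many such hypersurfaces, and (4) persists on restriction to them. The induction hypothesis deals with these points.

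At the remaining points, $\partial_\zeta\Phi$ vanishes to infinite order. Divide a compact coordinate cube into boxes with sides $r$ in $a$ and $r^{1/(2k)}$ in $\zeta$. There are at most $Cr^{-N-1/2}$ boxes. If a box contains one of the remaining points $z=(a,\zeta)$, Taylor's formula gives $\partial_\zeta\Phi=O(r^2)$ throughout that box. For $\bar z$ in the box we get
$$\Phi(\bar z)=\Phi(z)+\partial_a\Phi(z)(\bar a-a)+O(r^2).$$
So the initial points belonging to the box have diameter $O(r)$, and (4) gives $e=O(r^2)$. The sum in (1) is $O(r^{-N-1/2}\,r^{N+1})$, which tends to zero. □

### Proof of Corollary 2.5

Fix a finite sequence of the feedback laws. Integrate them backward, using as parameters the end point, in a chart of $M$, and the positive durations of the arcs. This is possible on an open set of parameters, and it defines a smooth sheet. Countably many such sheets contain $\mathcal E$. Apply Theorems 2.3(a) and 2.2. □

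### Proof of Theorem 2.4

**Step 1.** *Choice of a clock.*

We claim that $\mathcal E$ is a countable union of bounded sets $\mathcal G$ of the following kind, apart from at most one process of duration zero. There are smooth coordinates $(\tau,y)$ near a compact set $K$ containing the trajectories of $\mathcal G$. Along these trajectories $\dot\tau\ge c>0$, and they end on $\tau=0$.

For a fixed horizon this is clear. In the other case, take a bounded subset of $\mathcal E$, along which $\ell\ge2c>0$, and a member $(x,p)$ of it with $T>0$.

The arc $x$ is injective, since two tails from the same point must have the same duration. From $p\cdot\dot x=-\ell$ we get $|\bar t-t|\le C|x(\bar t)-x(t)|$ for nearby times. The function $\theta(x(t))=-\int_t^0\ell$ satisfies
$$\theta(x(\bar t))-\theta(x(t))=-p(t)\cdot(x(\bar t)-x(t))+O(|\bar t-t|^2).$$
By Whitney's extension theorem [W1], $\theta$ extends to a $C^1$ function with gradient $-p$ on the arc. Let $\tau$ be a smooth function, close to it in $C^1$, with $\tau(M)=0$. Then $\dot\tau\ge c$ along every member of the bounded set whose trajectory and costate are uniformly close to $(x,p)$.

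Let $X$ be the gradient of $\tau$ turned through a right angle. Choose a smooth $\nu:\mathbb R\to\mathbb R^2$ with $\nu(\tau)\cdot X>0$ along the arc, and put $y(x)=\nu(\tau(x))\cdot x$. Along the arc, $X\tau=0$ and $Xy>0$. So $(\tau,y)$ is a local diffeomorphism which is injective on the arc, and hence a chart near it. Since the pairs $(x,p)$ lie in a separable space, countably many such neighbourhoods suffice. This proves the claim.

A smooth change of coordinates preserves extremals. It alters $e$ by $O(r^2)$ on sets whose initial points have diameter $r$. We may therefore work in the coordinates $(\tau,y)$.

Write $f=(f_1,f_2)$ and $p=(p_1,q)$, and let $R$ bound $|q|$ and $|u|$. Where $f_1>0$, put
$$F=f_2/f_1,\qquad \mathcal H(\tau,y,q,v)=(\ell+qf_2)/f_1 .$$
Then $\mathcal H_q=F$ and $H=f_1(\mathcal H+p_1)$. Along each extremal,
$$dy/d\tau=F,\qquad dq/d\tau=-\mathcal H_y,$$
and $u$ minimizes $\mathcal H$ among all controls with $f_1>0$.

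For $z=(\tau,y,q)\in K\times[-R,R]$, let $U(z)$ be the set of these minimizers which have $f_1\ge c$ and $|v|\le R$. The graph of $U(\cdot)$ is compact. Put
$$D(z)=\{(F,\mathcal H_y)(z,v)\mid v\in U(z)\}\subset\mathbb R^2 .$$
We write $(a,b)$ for points of this plane. Call $z$ *singular* if $D(z)$ lies on no line $b=\sigma a+\beta$.

**Step 2.** *For fixed $\tau$, the $y$-coordinates of the singular points form a null set.*

For nearby $z,\bar z$ with the same $\tau$, test the minimizer at each point against the minimizer at the other. Adding the two inequalities gives, uniformly,
$$(\bar a-a)(\bar q-q)+(\bar b-b)(\bar y-y)\le o(|\bar z-z|)$$
for $(a,b)\in D(z)$ and $(\bar a,\bar b)\in D(\bar z)$. The inequality extends to the convex hulls.

If $z$ is singular, the convex hull of $D(z)$ contains two points $(a,b\pm1/j)$, for some $j\in\mathbb N$. Choose one such triple $a,b,j$ for each singular $z$. For two singular points with the same $j$, a suitable choice of signs gives
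$$\tfrac2j|\bar y-y|\le|\bar a-a||\bar q-q|+|\bar b-b||\bar y-y|+o(|\bar z-z|).$$
Thus $|\bar y-y|=o(|\bar q-q|)$, uniformly, as the points $(y,q,a,b)$ approach one another in $\mathbb R^4$.

The set of these points therefore splits into countably many pieces, on each of which $y=h(q)$ for a Lipschitz function $h:\mathbb R\to\mathbb R$. All but countably many points of a piece are accumulation points of it. At such a point $h'(q)$ is zero or does not exist. A Lipschitz function maps the set where this happens to a null set. This proves Step 2.

**Step 3.** *A local estimate.*

Fix $\eta>0$. Call $z$ *good* if $D(z)$ lies in an open strip $|b-\sigma a-\beta|<\eta$. The good points form a relatively open set. Let $B\subset K$ be the projection of its complement. This set is compact, and by Step 2 it has area zero.

Let $v\in U(z)$ and $\bar y=y+\Delta$. Let $\bar v\in U$ satisfy $|\bar v|\le R$ and $f_1(\tau,\bar y,\bar v)\ge c$. Put
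$$E=\mathcal H(\tau,\bar y,q,\bar v)-\mathcal H(z,v)-\mathcal H_y(z,v)\Delta .$$
For small $\Delta$ we have $\mathcal H(z,\bar v)\ge\mathcal H(z,v)$. Hence
$$E\ge-C|\Delta|,\tag{5}$$
with $C$ independent of $\eta$.

Now let $z_0$ be good, with a strip of slope $\sigma$. We claim that for $z$ near $z_0$ and small $\Delta$,
$$E\ge\sigma\Delta\big(F(\tau,\bar y,\bar v)-F(\tau,y,v)\big)-3\eta|\Delta|.\tag{6}$$
By compactness there is a $\delta>0$ with the following property. If $|z-z_0|\le\delta$, $|\Delta|\le\delta$ and $\mathcal H(z,\bar v)\le\mathcal H(z,v)+\delta$, then both $(F,\mathcal H_y)(z,v)$ and $(F,\mathcal H_y)(z,\bar v)$ lie in the strip. In that case
$$\begin{aligned}E&\ge\big(\mathcal H_y(z,\bar v)-\mathcal H_y(z,v)\big)\Delta-o(|\Delta|)\\&\ge\sigma\Delta\big(F(\tau,y,\bar v)-F(\tau,y,v)\big)-2\eta|\Delta|-o(|\Delta|).\end{aligned}$$
Replacing $F(\tau,y,\bar v)$ by $F(\tau,\bar y,\bar v)$ costs $O(\Delta^2)$, so (6) follows. If instead $\mathcal H(z,\bar v)>\mathcal H(z,v)+\delta$, then $E\ge\delta-O(|\Delta|)$, and (6) again holds for small $\Delta$.

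**Step 4.** *The covering.*

Choose $\delta_0>0$ such that the $\delta_0$-neighbourhood $B'$ of $B$ has area less than $\eta$. Cover the points $z$ whose projection has distance at least $\delta_0/2$ from $B$ by finitely many neighbourhoods on which (6) holds.

The curves $(y(\tau),q(\tau))$ are uniformly Lipschitz. We can therefore choose a finite grid of values of $\tau$, containing $0$, so fine that the following holds for all small $r$. Suppose that two trajectories of $\mathcal G$, defined on a subinterval of a grid interval, are within $r$ of each other at its ends. Then at least one of two alternatives holds on this subinterval:

- (6) applies throughout, with one of our finitely many slopes $\sigma$;
- (5) applies, and the region between the trajectories lies in $B'$.

Let $\tau_*\le0$ be a multiple of $r$, and consider the extremals whose initial value of $\tau$ lies in $(\tau_*-r,\tau_*]$. Two of their graphs which meet coincide afterwards, because the family is a synthesis. So the graphs are totally ordered on $[\tau_*,0]$.

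Label each graph by the integers $\lfloor y(\tau)/r\rfloor$, taken at $\tau_*$ and at the later grid points. The labels form a chain, so there are at most $C_\eta/r$ of them. Let $\mathcal G_i$ be the classes of equal label. The initial points of a class have diameter at most $Cr$. Let $Q_i$ be the region between the lower and upper envelopes of $\mathcal G_i$ over $[\tau_*,0]$. Distinct classes are ordered, so these regions overlap only in null sets.

Take $\gamma,\bar\gamma\in\mathcal G_i$, and let stars refer to their tails from $\tau_*$. The initial pieces have duration $O(r)$. Since $H=0$ along $\gamma$ and $H(\xi,P,\cdot)\ge0$,
$$w-w_*=-P\cdot(\xi_*-\xi)+O(r^2),\qquad \bar w-\bar w_*\ge-P\cdot(\bar\xi_*-\bar\xi)-Cr^2 .$$
Apply the computation (3) to the tails, with $\tau$ as time and $\Delta=\bar y-y$. Together these give
$$\bar w-w-P\cdot(\bar\xi-\xi)\ge\int_{\tau_*}^0E\,d\tau-Cr\omega(r).$$
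The first term on the right of (6) is the derivative of $\sigma\Delta^2/2$, and $|\Delta|\le r$ at the ends of each subinterval. Hence
$$e(\mathcal G_i)\le3\eta\,|Q_i|+C\,|Q_i\cap B'|+C_\eta\,r\omega(r).$$
Summing over the classes gives $\sum_i(e(\mathcal G_i)+r^2)\le C\eta+C_\eta\omega(r)$.

There are at most $C/r$ values of $\tau_*$. So the whole sum in (1) is at most $C\eta+C_\eta\omega(r)$, with $C$ independent of $\eta$. Let first $r$ and then $\eta$ tend to zero. Thus $\mathcal G$ is slim, and Theorem 2.2 applies. □

### Proof of Theorem 2.6

Sufficiency is Theorem 2.2. Conversely, let the family be optimal. By the maximum principle for a free end [P], its members are normal extremals. Clearly $W$ tends to $g$ at $M$.

We use the standard semiconcavity argument, compare [C-S]. Let $J_\xi(\bar\xi)$ be the cost of starting from $\bar\xi$ with the control of $\gamma_\xi$, rescaled linearly to the available time. On compact subsets of $\Omega$ these functions have uniformly bounded, equicontinuous gradients. Moreover $W\le J_\xi$, with equality at $\xi$.

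For the rescaled process we have $\|\Delta\|_\infty=O(|\bar\xi-\xi|)$ and $\|\bar A-A\|_{L^1}\to0$ as $\bar\xi\to\xi$. So (2) gives $\nabla J_\xi(\xi)=P(\xi)$. Locally there is therefore a modulus $\omega_1$ with
$$W(\bar\xi)\le W(\xi)+P(\xi)\cdot(\bar\xi-\xi)+|\bar\xi-\xi|\,\omega_1(|\bar\xi-\xi|).\tag{7}$$
In particular $W$ is locally Lipschitz, and the family is a candidate.

Let $W$ be differentiable at $\xi$. Every limit of $P(\xi_j)$ with $\xi_j\to\xi$ satisfies (7) at $\xi$, so it equals $\nabla W(\xi)$. Thus $P$ is continuous almost everywhere.

Divide a compact cube in $\Omega$ into cubes $Q$ of side $r$. Interchanging the two points in (7) shows that the extremals starting in $Q$ have
$$e\le Cr\big(\operatorname{osc}_QP+\omega_1(Cr)\big).$$
By dominated convergence, the sum in (1) tends to zero with $r$. □

### Proof of Theorem 2.7

**(a)** By Assouad's theorem [As] there are $m$ and a curve $\Gamma:[0,1]\to\mathbb R^m$ with
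$$C^{-1}|\bar s-s|^{1/2}\le|\Gamma(\bar s)-\Gamma(s)|\le C|\bar s-s|^{1/2}.$$
By Whitney's theorem in its $C^{1,1}$ form [St, Ch. VI], a function on a compact set whose increments are bounded by a constant times the squared distance has a $C^{1,1}$ extension with zero gradient on that set. So there is $\psi\in C^{1,1}(\mathbb R^m)$ with $\psi(\Gamma(s))=s$ and $\nabla\psi(\Gamma(s))=0$.

Take states $(s,z)\in\Omega=(0,1)\times\mathbb R^m$ and the target $M=\{s=\psi(z)\}$. Let $(\dot s,\dot z)=u$ with $|u|\le1$, and let $\ell=-u_1$. The synthesis keeps $s$ fixed and moves $z$ straight to $\Gamma(s)$ at unit speed. Its cost is zero, and $p=(1,0)$ is a costate. It is not optimal, since reaching $(\bar s,\Gamma(\bar s))$ with $\bar s>s$ has negative cost.

Here $A=0$. At time $t$, the vector $z(t)-\Gamma(s)$ is the projection of its initial value onto the ball of radius $|t|$. Therefore
$$d(\gamma,\bar\gamma)\le C\big(|\bar z-z|+|\bar s-s|^{1/2}\big).$$
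This is the Hölder bound. Boxes with sides $r^2$ in $s$ and $r$ in $z$ cover a bounded part of the synthesis by $O(r^{-N-1})$ sets of diameter $O(r)$. This gives the assertion on the measure.

**A common device for (b) and (c).** Write $x=(-\rho,y)$, where $\rho$ is the remaining time, and take $f=(1,u)$. Let $\lambda$ be a smooth one-form on $\mathbb R^N$ vanishing at the origin, and put $\ell(x,u)=\lambda_x(f)$. Suppose that a process ends at the origin and satisfies
$$\lambda(\dot x)=0,\qquad d\lambda(\dot x,\cdot)=0.\tag{8}$$
Then it is an extremal of cost zero. Indeed, $p=-\lambda_x$ makes $H$ vanish for all controls, and the adjoint equation is the second identity in (8).

A family with $W\equiv0$ is not optimal if $\ell(x,v)<0$ for some $x\in\Omega$ and $v\in U$. One can use $v$ for a short time and then follow the family.

**(b)** Let $y=\rho\,(z,h,a)\in\mathbb C^3$ and $\kappa=\tfrac14-i$. Put
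$$\lambda=\operatorname{Re}\Big[\rho^5a\Big(z(z-1)\,dh-\big(\kappa(z-1)h+z\big)\,dz\Big)\Big].$$
In the variables $(\rho,y)$ this form is polynomial and vanishes at the origin. For $z\ne0,1$ it is locally $\operatorname{Re}(\beta\,d\theta)$, where
$$\beta=\rho^5a\,z(z-1)z^\kappa,\qquad \theta=z^{-\kappa}h-\int\frac{z^{-\kappa}}{z-1}\,dz .$$
So (8) holds whenever $\beta$ and $\theta$ are constant. We may thus choose the path of $z$ freely in $\mathbb C\setminus\{0,1\}$. Then $a$ is determined by $\beta$, and $h$ is determined by
$$\frac{dh}{dz}=\frac{\kappa h}{z}+\frac1{z-1}.\tag{9}$$

Consider loops based at $z_0=1/2$. A positive turn about $0$ acts by $h\mapsto\Lambda h+b_0$, where $\Lambda=e^{2\pi i\kappa}=ie^{2\pi}$. A turn about $1$ acts by $h\mapsto h+b$, where $b=2\pi i z_0^\kappa\ne0$. Conjugating the second loop by the first gives translation by $\Lambda b$.

Since $\Lambda$ is not real, $b$ and $\Lambda b$ generate a lattice. For every $\mu$ in this lattice there is a smooth loop, with winding number one about $0$, which acts by $h\mapsto\Lambda h+b_0+\mu$. Choose $R$ larger than the covering radius of the lattice. Then finitely many of these loops $\zeta_1,\dots,\zeta_k$ suffice to send each $h$ with $|h|\le R$ into $|h|<R$.

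For $|z-z_0|<1/4$, let $h_0(z,h)$ be the value at $z_0$ of the local solution of (9) through $(z,h)$. Define the bounded open set
$$V=\{(z,h,a)\mid|z-z_0|<\tfrac14,\ |h_0|<R,\ |a|<1\}.$$
Divide time into stages $\rho=2^{-j-s}$, with $j=0,1,\dots$ and $0\le s\le1$. During a stage move $z$ along
$$\zeta_i(s)+\varepsilon_i(s)(z-z_0).$$
Here $\varepsilon_i$ is smooth and positive, equals one at both ends, and is small enough for the moving closed disc to avoid $0$ and $1$. Keeping $\beta$ and $\theta$ constant defines smooth isotopies $\Phi^i_s$ of $V$. They are independent of $j$, and they are bounded together with their $s$-derivatives.

At $s=1$ the variable $z$ has returned, $h_0$ has undergone the action of $\zeta_i$, and $a$ has been multiplied by $32/\Lambda$. Since $|32/\Lambda|<1$, the open sets $V_i=V\cap(\Phi^i_1)^{-1}(V)$ cover $V$. Put
$$\Omega=\{(-\rho,\rho\,\Phi^i_s(v))\mid\rho=2^{-j-s},\ j\ge0,\ 0<s\le1,\ v\in V_i,\ i\le k\}.$$
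This set is open. At a junction of two stages this follows because $\Phi_1^i(V_i)$ is open and is contained in the union of the $V_{i'}$.

It remains to make the choice of $i$ memoryless. Exhaust each $V_i$ by countably many compact sets, and enumerate the compact tubes in $[0,1]\times\mathbb C^3$ which they sweep out under $\Phi^i_s$. At each point with $0\le s<1$, follow the isotopy of the first tube containing that point. Within a stage the index can only decrease, and it does so at the first entry into one of finitely many closed tubes. So each stage has finitely many switchings and ends in $V$.

This defines a synthesis on $\Omega$ which satisfies (8) and ends at the origin. Its velocities are uniformly bounded, because $y=\rho(z,h,a)$ and $\rho\,ds/d\rho$ is constant. Let $U$ be a ball containing them in its interior. Where $a\ne0$, the function $\ell(x,\cdot)$ is affine, nonconstant, and zero at an interior point of $U$. It therefore takes negative values, and the synthesis is not optimal.

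**(c)** Let $\Sigma$ be the unit tangent bundle of a closed hyperbolic surface. It has a frame $B,E^+,E^-$, where $B$ generates the geodesic flow and $[B,E^\pm]=\pm E^\pm$. The one-form $\alpha$ dual to $E^-$ satisfies
$$\alpha(B)=0,\qquad d\alpha(B,\cdot)=\alpha .$$
Embed $\Sigma$ in $\mathbb R^7$. On a tubular neighbourhood, pull back $\alpha$, and lift $B$ so that it preserves the distance to $\Sigma$. Both identities persist. Cut off $\alpha$ and $B$ outside a smaller open tube $V$.

Write $y=\rho^2z$, and let $\Omega$ be the set where $0<\rho<1$ and $z\in V$. Put
$$\lambda=e^{-1/\rho}\alpha_z,\qquad v(x)=B(y/\rho^2)-2y/\rho .$$
The feedback $v$ is smooth and bounded on $\Omega$. It gives $\dot z=\rho^{-2}B(z)$, so its trajectories stay in $\Omega$ and end at the origin. They satisfy (8), since $\lambda(\dot x)=0$ and
$$d\lambda(\dot x,\cdot)=(-\rho^{-2}+\rho^{-2})\,e^{-1/\rho}\alpha=0 .$$

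Now take
$$\ell(x,u)=\lambda_x(f)+e^{-1/\rho}|u-v(x)|^2,$$
extended by zero to $\rho\le0$. This function is $C^\infty$, because differentiation introduces only powers of $1/\rho$. The added term is nonnegative and vanishes to second order along the synthesis. The trajectories therefore remain extremals of cost zero. Finally, at $u=v(x)$ we have $\ell=0$ and $\ell_u\ne0$. So $\ell$ takes negative values, and the synthesis is not optimal. □
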